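\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}{\par\smallskip\noindent{\bf Proof:}}{\hfill$\square$\par\smallskip}
\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\normal}{\mathbf{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{A Direct Convergence Proof for Multi-kernel Passive Stochastic Gradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Krishnamurthy and Yin that the
multi-kernel passive stochastic gradient algorithm converges weakly to the
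gradient flow. The proof uses Gronwall's inequality, the symmetry of the weights,
and one lower bound on their normalizing sum. It needs no tightness argument,
martingale problem or Bernstein--von Mises theorem. For kernels obtained by
rescaling a fixed density, the theorem holds under its original assumptions, even
if step size, bandwidth and batch size approach their limits at unrelated rates.
For arbitrary kernel families, an example shows that the original statement needs
a further condition, and the same proof yields the corrected statement.
\end{abstract}

{\em Keywords}. passive stochastic approximation, weak convergence, gradient
flow, self-normalized weights, exchangeability

\section{Introduction}\label{sec:intro}

\IEEEPARstart{C}{onsider} an observer who wants to minimize a cost $C$ on
$\reals^N$ but cannot choose where its gradient is measured. At time $k$ the
observer sees $L$ points $\theta_{k,1},\dots,\theta_{k,L}$ drawn from a density
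$\pi$, together with the noisy gradients $\nabla C(\theta_{k,i})+\xi_{k,i}$. Can
the observer still follow the path of steepest descent?

Krishnamurthy and Yin \cite{KY22} answered this question with the
{\em multi-kernel passive algorithm}
\begin{equation}\label{eq:alg}
\boxed{\begin{aligned}
\al_{k+1}&=\al_k-\e\sum_{i=1}^L\gamma_{k,i}(\al_k)
   \big[\nabla C(\theta_{k,i})+\xi_{k,i}\big],\\
\gamma_{k,i}(a)&=\frac{p_\mu(\theta_{k,i}-a)}{\sum_{l=1}^L p_\mu(\theta_{k,l}-a)}.
\end{aligned}}
\end{equation}
Here $\al_0$ is fixed, $\e>0$ is the step size, and the kernel $p_\mu$ is a
probability density with bandwidth $\mu>0$. If the denominator vanishes, we set
$\gamma_{k,i}(a)=1/L$. The two kernels proposed in \cite{KY22}, normal and
Laplace, are {\em rescaled kernels}:
\begin{equation}\label{eq:scale}
p_\mu(v)=\mu^{-N}K(v/\mu)\quad\text{for a fixed density }K.
\end{equation}

Let $\al^\e(t)=\al_{\lfloor t/\e\rfloor}$. The main result of \cite{KY22}, its
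Theorem~3, says that $\al^\e(\cdot)$ converges weakly to the solution of the
ordinary differential equation (ODE)
\begin{equation}\label{eq:ode}
\dot\al(t)=-\nabla C(\al(t)),\qquad \al(0)=\al_0 .
\end{equation}
It is proved there in two stages. First $\e\to0$ and $L\to\infty$ with $\mu$
fixed. A truncated algorithm, tightness, Skorohod representation and a martingale
problem lead to an intermediate ODE whose drift is a posterior mean. Then
$\mu\to0$, and the Bernstein--von Mises approximation is applied to that drift.

\subsection*{Main Idea: Comparison with the Gradient Flow}

{\em We skip the intermediate ODE and treat \eqref{eq:alg} as a perturbed Euler
scheme for \eqref{eq:ode}.} Then only $\nabla C$ has to be regular, and the
weights at two different iterates are never compared. There are two
perturbations. The measurement noise averages out because each weight has
conditional mean $1/L$, even given the whole noise array. The error from
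measuring at the wrong points is small unless the denominator in \eqref{eq:alg}
is unusually small, which is exponentially unlikely.

\subsection*{Discussion}

(i) For rescaled kernels we obtain the theorem of \cite{KY22} from its own
assumptions, and with no relation among $\e$, $\mu$ and $L$
(Corollary~\ref{cor:KY}).

(ii) The wording of \cite{KY22} also admits families $p_\mu$ that are not of the
form \eqref{eq:scale}. In that generality the statement is false
(Sec.~\ref{sec:example}). We prove it for all such families if $\pi$ is bounded
and locally bounded away from zero. We also prove it for arbitrary $\pi$ if two
properties of the posterior that \cite{KY22} states pointwise hold locally
uniformly.

(iii) The Laplace kernel violates the Bernstein--von Mises assumption of
\cite{KY22}, but the present proof covers it.

\subsection*{Related Work}

Passive stochastic approximation with a single kernel is studied in
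\cite{HN87,NPT89,YY96}. Passive Langevin algorithms are analyzed by weak
convergence methods in \cite{KY21,Kri25}, and by finite-sample methods in
\cite{SK23}. We know of no proof of the ODE limit for \eqref{eq:alg} other than
that of \cite{KY22}.

Our tools are classical. Comparison with an ODE goes back to \cite{Lju77}, and
Lemma~\ref{lem:gronwall} is the usual Gronwall argument of \cite{Ben99,Bor08}.
Gradient bias is treated as a perturbation in \cite{TD17}. The lower tail
inequality in Lemma~\ref{lem:batch} is Maurer's \cite{Mau03}. Separating the event
that a denominator is small, and bounding the denominator by a count of nearby
points, are standard in kernel regression; see \cite[Ch.~5]{GKKW02} and, recently,
\cite[Prop.~B.1]{OD26}. Related error bounds for self-normalized importance
sampling are in \cite{APSS17,DJKW24}. The contribution here is to show that these
tools and the symmetry of the weights suffice for \eqref{eq:alg}.

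\subsection*{Organization}

Sec.~\ref{sec:informal} introduces the two error terms. Sec.~\ref{sec:weak}
states the results, and the whole convergence proof is in
Secs.~\ref{sec:pfprop} and~\ref{sec:pfthm}. Sec.~\ref{sec:example} gives the
counterexample. No result of \cite{KY22} is used.

\section{Error Decomposition and Informal Analysis}\label{sec:informal}

Since the weights sum to one, \eqref{eq:alg} is exactly
\begin{equation}\label{eq:split}
\al_{k+1}=\al_k-\e\big[\nabla C(\al_k)+b_k(\al_k)+\eta_k\big],
\end{equation}
where the {\em location error} and the {\em weighted noise} are
\begin{align*}
b_k(a)&=\sum_{i=1}^L\gamma_{k,i}(a)\big[\nabla C(\theta_{k,i})-\nabla C(a)\big],\\
\eta_k&=\sum_{i=1}^L\gamma_{k,i}(\al_k)\,\xi_{k,i}.
\end{align*}

The location error is small when the weights sit on points near $a$. The noise
$\eta_k$ need not be small, since one point may carry nearly all the weight. But
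every index is equally likely to be that point. So over many steps $\eta_k$ acts
like the plain batch mean $L^{-1}\sum_i\xi_{k,i}$, which does not involve the
iterates. In neither argument does the shape of the posterior matter.

\section{Weak Convergence Analysis}\label{sec:weak}

\subsection*{Assumptions}

\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} $\nabla C$ is Lipschitz with constant $\Lambda$.
\item\label{H2} The $\theta_{k,l}$, $k\ge0$, $l\ge1$, are i.i.d.\ with density
$\pi$ and finite second moment.
\item\label{H3} The array $\{\xi_{k,l}\}$ is uniformly integrable and independent
of $\{\theta_{k,l}\}$. For each $k$, the $\xi_{k,l}$ are conditionally i.i.d.\
given some $\sigma$-algebra $\G_k$. Their conditional means
$\bar\xi_k=\E(\xi_{k,1}|\G_k)$ satisfy $m^{-1}\sum_{k<m}\bar\xi_k\to0$ w.p.1.
\end{enumerate}

\subsubsection*{Discussion of Assumptions}

The labels (A1)--(A8) refer to \cite{KY22}. Condition \ref{H1} follows from the
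bounded Hessian in (A1), and \ref{H2} is (A5). The independence properties in
\ref{H3} are (A3) and (A7)(a); for independent agents take $\G_k$ trivial. By
(A4), $\{\bar\xi_k\}$ is stationary and mixing, so the ergodic theorem gives the
limit in \ref{H3}.

We count two conventions of \cite{KY22} among its assumptions. The noise has mean
zero, as stipulated in its introduction. The noise is also uniformly integrable,
as asserted in the proof of its Lemma~4; this holds if the second moments in (A7)
are bounded in $k$.

The other assumptions concern the kernel and the posterior
$p_\mu(\theta|a)\propto p_\mu(\theta-a)\pi(\theta)$, whose existence is (A2).
Write
\begin{align*}
h_\mu(a)&=\int\nabla C(\theta)\,p_\mu(\theta|a)\,d\theta,\\
\chi_\mu(a)&=\int\big(1+|\nabla C(\theta)|^2\big)
   \frac{p_\mu(\theta|a)^2}{\pi(\theta)}\,d\theta .
\end{align*}
Then (A6) says $\chi_\mu(a)<\infty$, and (A7)(b) is the strong law for the
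weighted averages at fixed $a$. Finally, (A8) asks for a symmetric kernel with
covariance $O(\mu^2)$ and invertible Fisher information, such that
\begin{equation}\label{eq:bvm}
\int\big|p_\mu(\theta|a)-\normal(\theta;a,\mu^2\Sigma)\big|\,d\theta\to0
\quad\text{as }\mu\to0 .
\end{equation}
Here $\normal$ is the normal density and $\Sigma$ is positive definite. The limit
is in probability when $a$ has density $p_\mu(\bar\theta-\cdot)$, for any
$\bar\theta$.

\subsection{Main Results}

Fix $T>0$. By \ref{H1}, \eqref{eq:ode} has a unique solution $\al(\cdot)$. Let
$B$ be the compact set of points within distance $1$ of $\{\al(t):0\le t\le T\}$.
Define
\begin{align*}
\Delta(\e,\mu,L)&=\E\Big[1\wedge\sup_{t\le T}|\al^\e(t)-\al(t)|\Big],\\
\delta(\mu,L)&=\sup_{a\in B}\E|b_0(a)| .
\end{align*}
If $\Delta\to0$ for every $T$, then $\al^\e(\cdot)\to\al(\cdot)$ in probability,
uniformly on bounded intervals, and hence weakly in $D([0,\infty);\reals^N)$.

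\subsubsection*{Outline of Proof}

Proposition~\ref{prop:reduce} reduces the problem to $\delta$, which involves one
batch and no noise. Theorem~\ref{thm:main} then follows from one inequality for
that batch.

\begin{proposition}\label{prop:reduce}
Under \ref{H1}--\ref{H3},
\[
\Delta(\e,\mu,L)\le e^{\Lambda T}\big[T\delta(\mu,L)+\kappa(\e,L)\big],
\]
where $\kappa$ does not depend on the kernel and tends to $0$ as $\e\to0$ and
$L\to\infty$.
\end{proposition}

\begin{theorem}\label{thm:main}
Under \ref{H1}--\ref{H3},
\begin{equation}\label{eq:main}
\lim_{\mu\to0}\ \limsup_{\e\to0,\,L\to\infty}\Delta(\e,\mu,L)=0
\end{equation}
for every $T$, in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $p_\mu(v)\propto\exp(-\|v\|^q/\mu^q)$ for some norm and some $q>0$, and
$\pi$ gives positive mass to every ball.
\item $\int|v|p_\mu(v)\,dv\to0$, and $\pi$ is bounded and locally bounded away
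from zero.
\item For each $\mu$ the posterior exists and $\chi_\mu$ is locally bounded, and
$h_\mu\to\nabla C$ locally uniformly.
\end{enumerate}
In case (a), moreover, $\Delta\to0$ as $(\e,\mu,1/L)\to0$ in any manner.
\end{theorem}

\begin{corollary}\label{cor:KY}
Assume (A1)--(A8) of \cite{KY22}, with a rescaled kernel \eqref{eq:scale}. Then
\eqref{eq:main} holds. Also, for every choice of $\mu_\e\to0$ and
$L_\e\to\infty$, $\al^\e(\cdot)$ converges weakly to the solution of
\eqref{eq:ode}.
\end{corollary}

{\em Remarks}. (i) The order of limits in \eqref{eq:main} is that of
\cite{KY22}. As there, $L$ may grow at any rate.

(ii) Case (b) includes every kernel family allowed by (A8), and the normal and
logistic sampling densities used in \cite{KY22}. Cases (a) and (b) assume nothing
about the posterior.

(iii) Case (c) is the general setting of \cite{KY22}. It consists of (A6) and the
limit that \cite[Sec.~III-D]{KY22} draws from (A8), both taken locally uniformly.
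Sec.~\ref{sec:example} shows that neither (A8) nor pointwise convergence of
$h_\mu$ can replace the locally uniform limit.

\smallskip
In the proofs, $n=\lfloor T/\e\rfloor$, and $M$ is a common upper bound over
$a\in B$ for $|\nabla C(a)|$ and
$(\E|\nabla C(\theta_{0,1})-\nabla C(a)|^2)^{1/2}$. It is finite by \ref{H1} and
\ref{H2}.

\subsection{Proof of Proposition \ref{prop:reduce}}\label{sec:pfprop}

\begin{lemma}\label{lem:gronwall}
On every sample path,
$1\wedge\sup_{t\le T}|\al^\e(t)-\al(t)|\le e^{\Lambda T}R+M\e$, where
\[
R=\e\sum_{k<n}|b_k(\al_k)|\one_{\{\al_k\in B\}}
 +\e\max_{m\le n}\Big|\sum_{k<m}\eta_k\Big|+\Lambda MT\e .
\]
\end{lemma}

\begin{pf}
We may assume $e^{\Lambda T}R\le1$. Let $d_m=|\al_m-\al(m\e)|$. We show by
induction that $d_m\le R(1+\Lambda\e)^m$ for $m\le n$. If this holds for all
$k<m$, then $d_k\le1$, so $\al_k\in B$ for these $k$. The increment of
$\al(\cdot)$ over $[k\e,k\e+\e]$ is within $\Lambda M\e^2$ of
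$-\e\nabla C(\al(k\e))$. Summing \eqref{eq:split} therefore gives
\[
d_m\le R+\Lambda\e\sum_{k<m}d_k\le R(1+\Lambda\e)^m .
\]
Finally, $\al(\cdot)$ moves by at most $M\e$ between grid points.
\end{pf}

\begin{lemma}\label{lem:noise}
For $\sigma>0$ let
$\tau(\sigma)=\sup_{k}\E[|\xi_{k,1}|\one_{\{|\xi_{k,1}|>\sigma\}}]$. Then
\[
\e\,\E\max_{m\le n}\Big|\sum_{k<m}(\eta_k-\bar\xi_k)\Big|
\le 2\sigma\sqrt{T\e}+\frac{\sigma T}{\sqrt L}+2T\tau(\sigma).
\]
\end{lemma}

\begin{pf}
Let $\F_k$ be generated by the {\em entire} noise array and the $\theta_{j,l}$
with $j<k$. Then $\al_k$ is $\F_k$-measurable, while
$\theta_{k,1},\dots,\theta_{k,L}$ are i.i.d.\ and independent of $\F_k$. So,
given $\F_k$, the weights $\gamma_{k,i}=\gamma_{k,i}(\al_k)$ are exchangeable.
They sum to one, hence
\begin{equation}\label{eq:sym}
\E(\gamma_{k,i}|\F_k)=1/L .
\end{equation}
Put $\zeta_{k,i}=\xi_{k,i}\one_{\{|\xi_{k,i}|\le\sigma\}}$ and
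$\bar\zeta_k=\E(\zeta_{k,1}|\G_k)$. By \eqref{eq:sym}, $\eta_k-\bar\xi_k$ is
within $2\tau(\sigma)$ in mean of
\[
\sum_i\Big(\gamma_{k,i}-\frac1L\Big)\zeta_{k,i}
\;+\;\frac1L\sum_i(\zeta_{k,i}-\bar\zeta_k).
\]
By \eqref{eq:sym} again, the first term is an $\F_{k+1}$-measurable vector of
norm at most $\sigma$ minus its conditional mean given $\F_k$. It is thus a
martingale difference with second moment at most $\sigma^2$. Doob's inequality
bounds the expected maximum norm of its first $n$ partial sums by
$2\sigma\sqrt n$. By conditional independence, the second term has second moment
at most $\sigma^2/L$. Now use $\e n\le T$.
\end{pf}

To complete the proof, note that $\al_k$ is independent of the $k$th batch of
points. Therefore
\[
\E\big[|b_k(\al_k)|\one_{\{\al_k\in B\}}\big]\le\delta(\mu,L).
\]
Let $Z_\e=\e\max_{m\le n}|\sum_{k<m}\bar\xi_k|$. The two lemmas give the
asserted bound with
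\begin{multline*}
\kappa=\inf_{\sigma>0}\Big\{2\sigma\sqrt{T\e}+\frac{\sigma T}{\sqrt L}
   +2T\tau(\sigma)\Big\}\\
 +\E(1\wedge Z_\e)+M(1+\Lambda T)\e .
\end{multline*}
By \ref{H3}, $\tau(\sigma)\to0$ as $\sigma\to\infty$, and $Z_\e\to0$ w.p.1
because $\sum_{k<m}\bar\xi_k=o(m)$. Hence $\kappa\to0$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfthm}

Fix $a\in B$ and let $\theta\sim\pi$. Put $f=\nabla C(\theta)-\nabla C(a)$, and
let $w$ be any positive constant multiple of $p_\mu(\theta-a)$. A subscript $i$
denotes evaluation at $\theta_{0,i}$.

\begin{lemma}\label{lem:batch}
Let $r\ge0$, and let $u$ be a function of $\theta$ with $0\le u\le w$ and
$0<\E u^2<\infty$. Then
\begin{multline}\label{eq:batch}
\E|b_0(a)|\le r+\frac{2}{\E u}\,
 \E\Big|\frac1L\sum_{i=1}^Lw_if_i\one_{\{|f_i|>r\}}\Big|\\
 +M\sqrt L\,\exp\Big(-\frac{L(\E u)^2}{16\,\E u^2}\Big).
\end{multline}
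\end{lemma}

\begin{pf}
Let $A=\{\sum_iu_i\le L\,\E u/2\}$. Off $A$ we have
$b_0(a)=\sum_iw_if_i/\sum_iw_i$ with $\sum_iw_i>L\,\E u/2$, and the indices with
$|f_i|\le r$ contribute at most $r$. This gives the first two terms.

The bound $|b_0(a)|^2\le\sum_i|f_i|^2$ always holds. So
$\E[|b_0(a)|\one_A]\le M\sqrt{L\,\PP(A)}$ by the Cauchy--Schwarz inequality. As
in \cite{Mau03}, use $e^{-x}\le1-x+x^2/2$ for $x\ge0$ to get, for $s>0$,
\[
\PP(A)\le\big(e^{s\E u/2}\,\E e^{-su}\big)^L
\le e^{-L(s\E u-s^2\E u^2)/2}.
\]
Taking $s=\E u/(2\E u^2)$ gives the last term.
\end{pf}

It remains to choose $u$. In each case below, $(\E u)^2/\E u^2$ has a positive
lower bound that does not depend on $a\in B$ or $L$. So the last term of
\eqref{eq:batch} vanishes uniformly on $B$ as $L\to\infty$.

\smallskip\noindent{\em Case (a).}
Given $r>0$, choose $\rho>0$ so that $\|v\|\le2\rho$ implies $\Lambda|v|\le r$.
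Take
\[
w=e^{(\rho^q-\|\theta-a\|^q)/\mu^q},\qquad u=\one_{\{\|\theta-a\|\le\rho\}}.
\]
Then $\E u=\E u^2$ is positive, continuous in $a$ and free of $\mu$. Let $c>0$ be
its minimum on $B$. Since $|f|>r$ forces $\|\theta-a\|>2\rho$,
\[
\delta\le r+\frac{2M}{c}\,e^{-(2^q-1)(\rho/\mu)^q}+M\sqrt L\,e^{-cL/16}.
\]
As $r$ is arbitrary, $\delta\to0$ whenever $\mu\to0$ and $L\to\infty$.

\smallskip\noindent{\em Case (b).}
Let $\pi\ge c>0$ within distance $1$ of $B$. For small $\mu$ we have
$\int_{|v|\le1}p_\mu>1/2$, so $\int_{|v|\le1}(p_\mu\wedge s)\ge1/2$ for some
finite $s=s(\mu)$. Take $w=p_\mu(\theta-a)$, $u=w\wedge s$ and $r=0$. Then
$\E u\ge c/2$ and $\E u^2\le s^2$, so
\[
\limsup_{L\to\infty}\delta\le\frac{4\Lambda\sup\pi}{c}\int|v|\,p_\mu(v)\,dv .
\]

\noindent{\em Case (c).}
Take $u=w=p_\mu(\theta|a)/\pi(\theta)$ and $r=0$. Then $\E u=1$ and
$\E(wf)=h_\mu(a)-\nabla C(a)$. Both $\E w^2$ and $\E|wf|^2$ are bounded on $B$,
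because $\chi_\mu$ is. The sample mean in \eqref{eq:batch} therefore has variance
$O(1/L)$, and
\[
\limsup_{L\to\infty}\delta\le2\sup_{a\in B}|h_\mu(a)-\nabla C(a)| .
\]

In every case Proposition~\ref{prop:reduce} finishes the proof. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:KY}}

We check that (A8) puts a rescaled kernel in case (a). In \eqref{eq:bvm} write
$a=\bar\theta+\mu Y$ with $Y\sim K$, and pass to an almost surely convergent
subsequence. Thus for each $\bar\theta$ there is a $y$ such that \eqref{eq:bvm}
holds with $a=\bar\theta+\mu y$ along some sequence $\mu\to0$. (If \eqref{eq:bvm}
is instead assumed for each fixed $a$, take $y=0$.) The posterior mass of any
ball centered at $\bar\theta$ then tends to one, so $\pi$ gives that ball
positive mass.

Now let $\bar\theta$ be a Lebesgue point of $\pi$ with $\pi(\bar\theta)>0$.
Substituting $\theta=a+\mu z$ in \eqref{eq:bvm} gives
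\[
c_\mu K(z)\,\pi(a+\mu z)\to\normal(z;0,\Sigma)\quad\text{in }L^1(dz),
\]
where the $c_\mu$ are normalizing constants. Also
$\pi(a+\mu z)\to\pi(\bar\theta)$ locally in $L^1(dz)$. Along a subsequence both
limits hold almost everywhere, so $K=\normal(\cdot\,;0,\Sigma)$ almost
everywhere. The exceptional null set does not affect \eqref{eq:alg}, since
$\theta_{k,i}-\al_k$ has a density. Hence case (a) applies with $q=2$.
\hfill$\square$

\section{Example: A Kernel Family that Traps the Iterates}\label{sec:example}

This section is not needed for the proofs above. It shows that (A1)--(A8) do not
imply \eqref{eq:main} for arbitrary kernel families.

Let $N=1$, $C(\theta)=(\theta-1)^2/2$, $\xi_{k,l}=0$ and $\al_0=0$, so that
$\al(t)=1-e^{-t}$. Let $\phi_s$ be the centered normal density with standard
deviation $s$. Put $s_m=4^{-m}$, $c_m=2^{-m}/\sqrt m$ and $y_m=m-1/m$. For
$\mu=1/m$, $m\ge2$, define
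\begin{align*}
\pi(\theta)&=\tfrac12\phi_1(\theta)+\sum_{j\ge2}2^{-j}\phi_{s_j}(\theta-j),\\
p_\mu(v)&=(1-2c_m)\phi_\mu(v)+c_m\sum_{\pm}\phi_{s_m}(v\pm y_m),
\end{align*}
and for other $\mu$ let $p_\mu=\phi_\mu$. The density $\pi$ is smooth and positive
with finite variance. The kernel is symmetric, bounded and positive, with
variance $O(\mu^2)$ and finite positive Fisher information. So (A1)--(A7) hold,
(A7)(b) by the strong law, and $\chi_\mu$ is locally bounded.

\subsubsection*{The posterior satisfies (A8)}
Split $p_\mu(\theta-a)\pi(\theta)$ into a central part and two side parts,
following the three terms of $p_\mu$. By continuity of $\pi$ and the decay of
$\phi_\mu$, the central part differs from $\pi(a)\phi_\mu(\theta-a)$ by $o(1)$ in
$L^1((1+|\theta|)d\theta)$, locally uniformly in $a$. Since
$\phi_s*\phi_t\le1/\max(s,t)$, each side part has mass at most
\[
c_m\Big(\tfrac12+\sum_{j\ge2}2^{-j}\min(4^j,4^m)\Big)\le3/\sqrt m .
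\]
Thus \eqref{eq:bvm} holds, even locally uniformly in $a$.

In addition, $h_\mu(a)\to\nabla C(a)$ for each fixed $a$. Indeed, for large $m$
the points $a\pm y_m$ are at least $1/m$ from every integer. Within $1/(2m)$ of
them $\pi=O(m)$, because $\phi_s(z)\le1/|z|$. Farther away, the side terms of the
kernel times $1+|\theta|$ tend to zero uniformly. So the side parts have first
absolute moment $O(c_mm^2)+o(1)=o(1)$.

\subsubsection*{The drift has a barrier}
At $a=1/m$, one side part is at least $c_m2^{-m}\phi_{s_m}(\theta-m)^2$. It
therefore has mass at least $1/(8\sqrt m)$ on $[m,\infty)$. Since $\pi\le1$ on
$(-\infty,0)$,
\[
\int\theta\,p_\mu(\theta-a)\pi(\theta)\,d\theta
\ge\frac{\sqrt m}{8}-\int|v|\,p_\mu(v)\,dv .
\]
The total mass tends to $\pi(0)$, so $h_\mu(1/m)\to\infty$. By continuity, for
each large $m$ we have $h_\mu>2$ on an open interval $J\subset(0,1/4)$.

\subsubsection*{The iterates do not cross it}
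For fixed $m$, the uniform strong law gives
$\sum_i\gamma_{k,i}(a)\nabla C(\theta_{k,i})\to h_\mu(a)$ uniformly on $[-1,1]$ as
$L\to\infty$. Choose $L_\e\ge1/\e$ so large that, for each $m\le1/\e$, with
probability at least $1-\e$ this uniform error is at most $1$ for all $k\le1/\e$.

Fix a large $m$. On that event, steps taken from $[-1,1]$ have length $O(\e)$,
and steps taken from $J$ go left. So for small $\e$, $\al^\e(\cdot)$ stays below
$1/4$ on $[0,1]$ unless it first falls below $-1$. But $\al(t)\ge0$ and
$\al(1)>1/2$. With $T=1$ we conclude that
\[
\liminf_{\e\to0}\Delta(\e,1/m,L_\e)\ge1/4
\]
for all large $m$. Hence \eqref{eq:main} fails. So does the joint limit along
$\mu_\e=1/m_\e$, if $m_\e\to\infty$ slowly enough.

\section{Discussion}

The ODE limit of the multi-kernel algorithm rests on three elementary facts: the
Euler scheme for \eqref{eq:ode} is stable, every weight has conditional mean
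$1/L$, and a sum of nonnegative i.i.d.\ variables is rarely below half its mean.
The kernel and the sampling density enter only through the single-batch quantity
$\delta(\mu,L)$.

For normal and Laplace kernels the usual smoothing condition $L\mu^N\to\infty$ is
not needed, because the recursion averages the noise over time. In particular,
Theorem~\ref{thm:main} covers the choice $\mu=\e$, $L=1/\e$ made in
\cite[Sec.~IV]{KY22}. The diffusion approximation stated in that section is a
separate result, which we have not addressed.

\end{document}
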